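# The Commitment Rate of Approximate Behavior Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target behavior cannot be realized exactly, its optimal approximation retains every realizable sequence of requests, but obliges the user to commit to some of her future requests. We determine how much she has to disclose. For finite, fully observable, possibly nondeterministic behaviors and a deterministic target, the least number of bits that suffices for all realizable sequences of at most $n$ requests is $\rho n\pm O(n^{1-\varepsilon})$, where $\rho$ and $\varepsilon>0$ depend on the instance. The rate $\rho$ is computable to any precision, and finite optimal approximations approach it arbitrarily closely. We then show how to decide whether $\rho=0$, a problem that is EXPTIME-complete for any fixed number (at least two) of deterministic behaviors. In contrast, already for two deterministic behaviors, it is undecidable whether $O(\log n)$ bits suffice, and whether $\rho$ is at most a given rational.

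## 1 Introduction

In behavior composition [7, 14], a user issues requests according to a target behavior, and a controller hands each request to one of several available devices. Often no controller can honor all the requests that the target allows. For such instances, Yadav and Sardina [19] proposed the *optimal approximation*, the most general realizable behavior that the target simulates. They proved it unique up to simulation equivalence and computed it for deterministic devices. Yadav et al. [17] later computed it in general.

An optimal approximation obtains its guarantee from the user. When she asks for a movie, she may have to say whether a game or the radio will follow. Existing theory does not measure this burden. A system that needs an occasional hint and one that needs a constant stream of information about the future both have optimal approximations, although only the first is close to a solvable instance.

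In this paper we count the bits of advance information needed, in the worst case, to serve $n$ requests. For finite, fully observable systems and deterministic targets, we obtain three results.

- **A coding theorem.** The number of bits is $\rho n\pm O(n^{1-\varepsilon})$ for a computable real $\rho$, the *commitment rate*. No optimal approximation achieves a lower rate, and finite ones come arbitrarily close to it.
- **An exact test for rate zero.** It is decidable whether $\rho=0$. In that case a fixed finite set of finite-memory strategies suffices, with the user switching between them $O(n^{1-\varepsilon})$ times.
- **Limits.** It is undecidable whether $O(\log n)$ bits suffice, and whether $\rho$ is at most a given rational.

As in [19], no probabilities are assumed. Nor do we assume that the system can be reset or can recover from a bad delegation, and this is the main difficulty. Controllers that serve all sequences of length $n$ may all end in states from which some realizable continuation is impossible. So solutions for short horizons cannot simply be concatenated.

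Section 2 recalls the framework and Section 3 defines the measure. Section 4 presents the coding theorem. Section 5 treats the decision problems and applies them to population control. Related work is discussed in Section 6, and the proofs are in the Appendix.

## 2 The Behavior Composition Framework

We use the framework of [19], except that states without outgoing transitions are allowed. Logarithms are in base 2.

*Behaviors and systems.* A *behavior* is a finite, possibly nondeterministic transition system with an initial state, labelled by actions from a finite set $A$. A *system* is a tuple $\mathcal S=\langle\mathcal B_1,\dots,\mathcal B_\ell\rangle$ of behaviors. Its states are tuples of their states. We write $s\xrightarrow{a,i}s'$ if $s'$ results from $s$ by an $a$-transition of $\mathcal B_i$. A *history* is a finite sequence of such steps from the initial state.

*Targets and controllers.* A *target* is a behavior whose transitions the user requests. A *controller* is a partial function that maps a history and a requested transition to the index of an available behavior. It *realizes* a finite trace of the target if the selected behavior can execute the requested action at every step, however the nondeterminism of the behaviors is resolved. An *exact composition* realizes all traces.

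*Approximations.* A target $\tilde{\mathcal T}$ is an *approximation* of $\mathcal T$ on $\mathcal S$ if $\mathcal T$ simulates it and it has an exact composition. It is *optimal* if no approximation is strictly above it in the simulation preorder.

Throughout, an *instance* is a system $\mathcal S$ together with a deterministic target $\mathcal T$. Traces of $\mathcal T$ are thus words over $A$. Approximations may be nondeterministic, and the user commits by choosing among transitions with the same action.

## 3 Controllers and Commitments

Let $\Delta^C$ be the set of finite traces of $\mathcal T$ that controller $C$ realizes. The words in $L=\bigcup_C\Delta^C$ are the *realizable* sequences. By [19, Theorem 4], the controllers imported from an optimal approximation jointly account for all of them. We ask how many controllers this takes.

Let $N(n)$ be the least number of controllers that together realize all words of $L$ of length at most $n$, and put
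$$b(n)=\log N(n).$$
A user who knows her plan needs $\lceil b(n)\rceil$ bits to name a controller that will carry it out. If an exact composition exists, then $b(n)=0$.

Consider a reduced version of the smart house in [19]. One device alternates *movie* and *game*, and another alternates *movie* and *radio*. The target repeatedly requests *movie* followed by either *game* or *radio*. Every trace is realizable, but a controller realizes at most one trace of length $2j$. Hence $b(2j)=j$.

The information may also be supplied gradually, through an approximation. A *coded approximation* has a binary string on each transition, such that the strings on transitions with the same source and action are distinct and form a prefix-free set. The user sends the string to select the transition. The *cost* of a word is the least total length of the strings along a run on that word.

*The belief automaton.* We use the belief construction of [17] in the following form. The automaton $\mathcal K$ has states $(t,S)$, with $t$ a target state and $S$ a nonempty set of system states. Its initial state $q_0$ consists of the initial target state and the singleton of the initial system state. There is a transition $(t,S)\xrightarrow{a}(t',S')$ if $t\xrightarrow{a}t'$ and, for some $f:S\to\{1,\dots,\ell\}$, every $s\in S$ has an $(a,f(s))$-successor and $S'$ is the set of all these successors. Let $Q$ be the set of reachable states and $d=|Q|$.

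A *resolver from $p$* is a partial function $\sigma:A^*\to Q$ with prefix-closed domain that maps the empty word to $p$ and satisfies $\sigma(u)\xrightarrow{a}\sigma(ua)$ whenever $\sigma(ua)$ is defined. It *survives* the words in its domain.

**Lemma 1.** *$\mathcal K$ is an approximation and simulates every approximation. The words with a run from $q_0$ are those of $L$. Moreover, $N(n)$ is the least number of resolvers from $q_0$ such that every word of $L$ of length at most $n$ is survived by one of them.*

The last statement defines $N(n)$ for an arbitrary nondeterministic automaton with all states accepting. Our analysis of $N(n)$ holds at that level of generality.

## 4 The Commitment Rate

Every instance has a well-defined number of bits per request.

**Theorem 1.** *For every instance there are $\rho\ge0$ and $\varepsilon>0$ such that*
$$|b(n)-\rho n|=O(n^{1-\varepsilon}).$$
*Both $\varepsilon$ and the implied constant can be computed from the instance. In particular, $\rho$ can be computed to any prescribed precision.*

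We call $\rho$ the *commitment rate*. In the example it is $1/2$. Theorem 1 also yields a gap: if $o(n)$ bits suffice, then $O(n^{1-\varepsilon})$ bits do.

The proof builds a code for blocks of $k$ requests in which, up to $O(\log k)$ bits, every charge is justified by a lower bound. This replaces the game between user and controller by a weighted automaton. We then show that an expensive word of a weighted automaton can be stretched or shrunk while nearly keeping its cost per letter.

The rate also governs optimal approximations themselves.

**Theorem 2.** *For every instance the following hold.*

1. *In every coded optimal approximation and for every $n$, some realizable word of length at most $n$ costs at least $b(n)$.*
2. *Given a rational $\delta>0$, one can construct a finite coded optimal approximation in which every realizable word $w$ costs at most $(\rho+\delta)|w|+O(1)$.*

Thus $\rho$ is the infimum of the worst-case rates of coded optimal approximations.

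## 5 Deciding How Much Commitment Is Needed

### 5.1 Rate Zero

Numerical approximation cannot certify that $\rho=0$, so we give a combinatorial criterion.

Write $X\cdot u$ for the set of states of $\mathcal K$ reachable from $X$ on $u$. A *pair* is $(R,X)$ with $X\subseteq R\subseteq Q$ and $R\neq\emptyset$. Intuitively, $R$ contains the states reachable so far, and $X$ those reachable with little advance information.

For $X,Y\subseteq R$, a *loop* of $(R,X,Y)$ is a possibly empty word $u$ with $R\cdot u=R$, $X\cdot u=X$ and $Y\cdot u=Y$. We say that $Y$ *absorbs* $X$ in $R$ if no single resolver from a state of $X$ survives every loop and ends outside $Y$ on each.

Form a graph on pairs with two kinds of edges:

- $(R,X)\to(R\cdot a,X\cdot a)$, if $R\cdot a\ne\emptyset$;
- $(R,X)\to(R,Y)$, if $Y$ absorbs $X$ in $R$.

A pair is *critical* if it has a path to some $(R',\emptyset)$, and *safe* otherwise. In the example, $\emptyset$ absorbs $\{q_0\}$ in $\{q_0\}$, so the initial pair is critical.

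**Theorem 3.** *For every instance the following are equivalent.*

1. *$\rho=0$.*
2. *The pair $(\{q_0\},\{q_0\})$ is safe.*
3. *There are $\varepsilon>0$ and a finite set of finite-memory resolvers such that every $w\in L$ has a run from $q_0$ made of $O(|w|^{1-\varepsilon})$ consecutive pieces, each produced by one of these resolvers.*

By the third condition, whenever little information suffices, infrequent interventions suffice too.

**Theorem 4.** *Whether $\rho=0$ is decidable in triply exponential time, and in doubly exponential time for deterministic behaviors. For every fixed number $\ell\ge2$ of deterministic behaviors, it is EXPTIME-complete.*

### 5.2 Undecidable Thresholds

Boundedness of $b(n)$ amounts to *explorability* of $\mathcal K$, which is known to be decidable [11]. Sublinearity is decidable by Theorem 4. Between the two lies an undecidable threshold.

**Theorem 5.** *The following are undecidable, even for two deterministic behaviors of which one has a single state.*

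1. *Whether $b(n)=O(\log n)$. This holds even under the promise that otherwise $b(n)\ge n^{\beta}$ for some $\beta>0$ and all large $n$.*
2. *Given a rational $\theta$, whether $\rho\le\theta$.*

It follows that some instances with $\rho=0$ need $n^{\Omega(1)}$ bits, since otherwise Theorem 4 would solve the promise problem. So the error term of Theorem 1 cannot in general be made polylogarithmic.

### 5.3 Population Control

In population control [1], $m$ agents start in the initial state of a complete nondeterministic automaton. One player broadcasts letters, and an opponent chooses each agent's transitions. Let $\tau(m)$ be the least number of steps within which the first player can force all agents into a designated sink, with $\tau(m)=\infty$ if this is impossible. Bertrand et al. [1] showed that $\tau$ is polynomially bounded whenever it is finite for all $m$.

**Corollary 1.** *Exactly one of the following holds, and one can decide which: $\tau$ is bounded; $\tau(m)\sim(\log m)/\rho$ for a computable $\rho>0$; or $\tau(m)=\Omega((\log m)^{1+\varepsilon})$ for some $\varepsilon>0$. It is undecidable whether $\tau(m)$ is bounded by a polynomial in $\log m$.*

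## 6 Discussion

We have measured the early commitments on which optimal approximations rely. The measure is an instance of advice complexity [2, 8], with realizability in place of a competitive ratio. It differs from the guessing measure of Goldstine, Kintala and Wotschke [10], which charges for each choice along a run of a fixed automaton. Here choices may be compressed or left to a strategy.

The closest work is on explorable automata [11] and population control [1]. In our terms, it decides whether $N(n)$ is bounded. To our knowledge, neither the decidability of exponential growth of $N(n)$ nor the undecidability of polynomial growth was known. Our absorbing sets resemble the accumulators of [1], and our EXPTIME lower bound adapts the idea of their reduction.

Colcombet and Daviaud [5] used factorization forests to approximate the worst ratio of cost to length in a distance automaton; see also [6]. Lemma 3 follows that approach, with explicit errors that are independent of the alphabet. Lemma 2 uses the classical greedy covering argument [13]. Theorem 5 uses the standard simulation of chance by two players (cf. [4]), and adds one level to a competition between accepting and rejecting trials used by Gimbert and Oualhadj [9].

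The rate also relates to the decision-theoretic view of composition [18]. Let $\pi(n)$ be the best probability with which a randomly drawn controller, given no advance information, can be guaranteed to realize each word of $L$ of length at most $n$. Drawing from a smallest cover gives $\pi(n)\ge1/N(n)$. Conversely, $O(n)/\pi(n)$ independent draws form a cover with positive probability. Hence $\pi(n)=2^{-\rho n\pm O(n^{1-\varepsilon})}$.

Our constants are very large, and we have not optimized $\varepsilon$. We also leave open whether the bounds in Theorem 4 are tight when the behaviors are nondeterministic or their number is part of the input.

## A Appendix

### A.1 Preliminaries

**Proof of Lemma 1.** The target simulates $\mathcal K$ through the first component. For each transition of $\mathcal K$, fix a witnessing function $f$, and in system state $s$ delegate that transition to $f(s)$. The system state always belongs to the current set $S$, so this is an exact composition.

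Let $\tilde{\mathcal T}$ be an approximation with exact composition $C$. Relate $\tilde t$ to $(t,S)$ if there is a trace of $\tilde{\mathcal T}$ to $\tilde t$ whose actions lead $\mathcal T$ to $t$, and on which $C$ can generate, for each $s\in S$, a history $h_s$ ending in $s$. A transition $r$ leaving $\tilde t$ is then matched by taking $f(s)=C(h_s,r)$. This relation is a simulation.

For any controller $C$ for $\mathcal T$, the same step, applied inductively along the words of $\Delta^C$, gives a resolver that survives all of $\Delta^C$. Conversely, a resolver from $q_0$, combined with the exact composition of $\mathcal K$, gives a controller that realizes its domain. The remaining claims follow. ∎

In particular, every optimal approximation is simulation equivalent to $\mathcal K$. From now on we assume $d\ge2$, adding an isolated state if necessary. If $\sigma$ survives $u$, then its *residual* $v\mapsto\sigma(uv)$ is a resolver from $\sigma(u)$.

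The *pattern* $[u]$ of a word is the set of pairs $(p,q)$ joined by a run on $u$. Patterns multiply by relational composition. Letters have *height* 0. A word has height at most $h$ if it is the concatenation of words of height at most $h-1$, its *children*, and either there are at most two children or they all have the same idempotent pattern.

Simon's theorem [16] states that, for a morphism into a finite semigroup of size $s$, every nonempty word has height at most $9s$. So, whatever the alphabet, heights are bounded by
$$H=9\cdot2^{d^2}.$$

### A.2 A Code for Blocks of Requests

Fix $k\ge2$. Let $\Gamma$ be the set of *blocks*, the nonempty words over $A$ of length at most $k$, and let $M=\lceil k\log d\rceil$. In Sections A.2–A.4, implied constants are computable from $d$ and $|A|$ unless they concern a fixed $\delta$.

**Lemma 2.** *One can compute, for each state $p$, a prefix-free code naming some resolvers from $p$, and, for each block $u$, a function $c_u:[u]\to\{0,\dots,M\}$ and a nonempty set $U_u$ of blocks with pattern $[u]$, such that for all $(p,q)\in[u]$:*

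1. *some resolver $\sigma$ from $p$ with $\sigma(u)=q$ has a name of length at most $c_u(p,q)+O(\log k)$;*
2. *every resolver from $p$ ends in $q$ on at most a fraction $2^{-c_u(p,q)}$ of $U_u$.*

**Proof.** Only words of length at most $k$ matter, so there are finitely many resolvers to consider. A *profile* is a function $c:e\to\{0,\dots,M\}$, where $e$ is the pattern of a block. There are at most $(M+2)^{d^2}$ profiles. For each one, run the following procedure.

> Let $U$ be the set of all blocks with pattern $e$. While there are $(p,q)\in e$ and a resolver $\sigma$ from $p$ that ends in $q$ on more than $2^{-c(p,q)}|U|$ words of $U$, append $\sigma$ to a list $\Lambda(c,p,q)$ and delete those words from $U$.

Each addition to $\Lambda(c,p,q)$ multiplies $|U|$ by less than $1-2^{-c(p,q)}$. The list therefore has at most $1+2^{c(p,q)}\ln|\Gamma|$ entries. It is empty if $c(p,q)=0$.

Give each member of $\Lambda(c,p,q)$ the *price* $c(p,q)$. For each $p$, also give price $M+1$ to the at most $d^k\le2^M$ resolvers from $p$ that follow a fixed sequence of $k$ states for as long as possible. If a resolver receives several prices, keep the least.

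At most $2^jP$ resolvers from $p$ have price $j$, where
$$P=d(M+2)^{d^2}(1+\ln|\Gamma|).$$
Name such a resolver by writing $j$ in fixed width, followed by an index of $j+\lceil\log P\rceil$ bits. This code is prefix-free, and the name has length $j+O(\log k)$.

Define $c_u(p,q)$ as one less than the least price of a resolver $\sigma$ from $p$ with $\sigma(u)=q$. This value lies in $\{0,\dots,M\}$, and (1) holds.

Let $U_u$ be the final set $U$ for the profile $c_u$. Had $u$ been deleted in that run, then for some $(p,q)$ a resolver from $p$ of price at most $c_u(p,q)$ would end in $q$ on $u$. This contradicts the definition of $c_u$. Hence $u\in U_u$, and (2) is the stopping condition. ∎

Now regard blocks as letters, and give the transition $p\xrightarrow{u}q$ the weight $c_u(p,q)/M\in[0,1]$. The weight of a word is the least total weight of a run on it from $q_0$. Let $F(m)$ be the largest weight of a word of at most $m$ blocks that has such a run. We claim that
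$$MF(m)-m\log d\ \le\ b(km)\ \le\ MF(m)+O(m\log k).\tag{1}$$

For the upper bound, cut a word of $L$ of length at most $km$ into at most $m$ blocks, all but the last of length $k$. Take a run of least weight, and concatenate the names that Lemma 2(1) provides along it. Pad the string to a common length $MF(m)+O(m\log k)$. Every string of that length determines a resolver, which decodes a new name every $k$ steps. The string just built gives a resolver that survives the word.

For the lower bound, let $u_1\cdots u_j$ attain $F(m)$. Draw $v_i\in U_{u_i}$ independently and uniformly. The word $v_1\cdots v_j$ always belongs to $L$ and has length at most $km$.

Fix a resolver $\sigma$ from $q_0$ and states $q_1,\dots,q_j$. The event that $\sigma(v_1\cdots v_i)=q_i$ for all $i$ is impossible unless $(q_{i-1},q_i)\in[u_i]$ for all $i$. In that case, Lemma 2(2), applied to the successive residuals of $\sigma$, bounds its probability by
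$$\prod_i2^{-c_{u_i}(q_{i-1},q_i)}\le2^{-MF(m)}.$$
So $\sigma$ survives with probability at most $d^m2^{-MF(m)}$, which proves (1).

### A.3 Rescaling Words

Consider any automaton with $d$ states and transition weights in $[0,1]$. Lengths now count letters of its alphabet. For $(p,q)\in[w]$, let $\kappa(w;p,q)$ be the least weight of a run on $w$ from $p$ to $q$.

For a real $\lambda\ge0$, call $w'$ a *$\lambda$-copy of $w$ with error $\eta$* if $[w']=[w]$ and
$$|w'|\le\lambda|w|+\eta,\qquad \kappa(w';p,q)\ge\lambda\,\kappa(w;p,q)-\eta\quad\text{for all }(p,q)\in[w].$$
Copies with the same $\lambda$ can be concatenated, and their errors add.

**Lemma 3.** *Let $K\ge2$ be an integer. For every $\lambda\ge0$, every word $w$ of height at most $h$ has a $\lambda$-copy with error $\alpha_h\lambda|w|+E_h(1+\lambda)$, where $\alpha_h=h(d+1)/K$ and $E_h=(8dK^2)^h$.*

**Proof.** We use induction on $h$, for all $\lambda$ simultaneously. A letter is its own copy with error $1+\lambda$. For at most two children, concatenate their copies. It remains to treat children with a common idempotent pattern $e$. Write $\alpha=\alpha_{h-1}$ and $E=E_{h-1}$.

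*Cutting the word.* For some residue modulo $K$, the children whose indices have that residue have total length at most $|w|/K$. Call them *bridges*. A *group* is a maximal nonempty stretch of other children, so groups and bridges alternate. A group $g$ has pattern $e$ and fewer than $K$ children. Hence, for every $\mu\geq 0$, it has a $\mu$-copy with error
$$\alpha\mu|g|+KE(1+\mu).\tag{2}$$

Lay the groups end to end on an interval $[0,z]$, ignoring the bridges. For each $j=0,\dots,K$, mark one group whose closed subinterval contains $jz/K$. In particular, the first and last groups are marked.

Removing the marked groups from $w$ leaves at most $K+2$ *segments*. Each segment $s$ begins and ends with a bridge, and its groups have total length $G_s\le|w|/K$. Let $B_s$ be the total length of its bridges.

*Classes.* Write $p\approx q$ if both $(p,q)$ and $(q,p)$ lie in $e$. Since $e$ is transitive, this is an equivalence on the states with $(p,p)\in e$. For a class $Z$ and a word $v$ with pattern $e$, put
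$$\gamma_Z(v)=\min_{p,q\in Z}\kappa(v;p,q).$$

For two such words, a run on $vv'$ from $Z$ to $Z$ is in $Z$ after $v$. Therefore $\gamma_Z(vv')\ge\gamma_Z(v)+\gamma_Z(v')$. Also, a bridge joins any two states of $Z$, so cheapest runs on the groups of a segment can be linked. This gives
$$\kappa(s;p,q)\le\sum_{g\text{ in }s}\gamma_Z(g)+B_s\qquad(p,q\in Z).\tag{3}$$

*Replacing a segment.* Associate with each group $g$ the vector consisting of $|g|$ and all the values $\gamma_Z(g)$. It has at most $d+1$ coordinates. By Carathéodory's theorem for cones, the sum of these vectors over the groups of $s$ is a combination, with real coefficients $t_i\ge0$, of the vectors of at most $d+1$ groups $g_i$. Put
$$s'=x\prod_i\bigl(g_i^{\lfloor\lambda t_i\rfloor}\,g_i'\bigr).$$
Here $x$ is a 0-copy of a bridge, of length at most $E$, and $g_i'$ is the copy (2) of $g_i$ for $\mu=\lambda t_i-\lfloor\lambda t_i\rfloor$.

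Then $[s']=e$. With $\eta_s=\alpha\lambda G_s+(2K(d+1)+1)E$, we have
$$|s'|\le\lambda G_s+\eta_s,\qquad\gamma_Z(s')\ge\lambda\sum_{g\text{ in }s}\gamma_Z(g)-\eta_s.$$
If $p\approx q$, then (3) yields
$$\kappa(s';p,q)\ge\lambda\kappa(s;p,q)-\lambda B_s-\eta_s.\tag{4}$$
For any other $(p,q)\in e$, inequality (4) holds with an additional loss of $\lambda|w|/K$. Indeed, its left side is nonnegative and $\kappa(s;p,q)\le B_s+G_s$.

*Assembling.* Obtain $w'$ by replacing every segment $s$ with $s'$, and every marked group with its $\lambda$-copy (2). A run on $w'$ visits states $p_0,p_1,\dots$ at the boundaries of these parts, with consecutive pairs in $e$. If $p_i\not\approx p_{i+1}$, transitivity shows that $p_i$ never recurs in this sequence. So the additional loss occurs at most $d$ times.

Since $\sum_sB_s\le|w|/K$, the total error is at most
$$\Bigl(\alpha+\frac{d+1}K\Bigr)\lambda|w|+\Bigl((K+1)K+(K+2)\bigl(2K(d+1)+1\bigr)\Bigr)E(1+\lambda).$$
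For $d,K\ge2$, the coefficient of $E(1+\lambda)$ is at most $8dK^2$. ∎

### A.4 The Coding Theorem

**Proof of Theorem 1.** Apply Lemma 3 to the weighted automaton of Section A.2. For $m,m'\ge1$, put $\eta=\alpha_Hm'+E_H(1+m'/m)$. We claim that
$$\frac{F(m')}{m'}\ge\frac{F(m)}m-\frac{2\eta}{m'}=\frac{F(m)}m-2\alpha_H-2E_H\Bigl(\frac1m+\frac1{m'}\Bigr).$$
As $F(m)\le m$, this is trivial if $\eta\ge m'$ or $F(m)=0$. Otherwise, take a word attaining $F(m)$ and its copy for $\lambda=(m'-\eta)/m$. The error is at most $\eta$. So the copy has length at most $m'$ and weight at least $\lambda F(m)-\eta\ge m'F(m)/m-2\eta$, as claimed.

Since $K$ is arbitrary and $m,m'$ can be exchanged, $F(m)/m$ converges to some $\varphi_k\in[0,1]$, and
$$|F(m)/m-\varphi_k|\le2\alpha_H+2E_H/m.$$
Let $\beta=1/(2H+1)$ and choose $K=\lceil m^\beta\rceil+1$. The right side is then $O(m^{-\beta})$, uniformly in $k$.

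Put $\rho_k=M\varphi_k/k$. For $n\ge k$, apply (1) with $m=\lfloor n/k\rfloor$ and with $m+1$. Since $b$ is monotone and $M=O(k)$,
$$\Bigl|\frac{b(n)}n-\rho_k\Bigr|=O\Bigl(\frac{\log k}k+\Bigl(\frac kn\Bigr)^{\beta}\Bigr).$$
Letting first $n$ and then $k$ tend to infinity shows that $b(n)/n$ has a limit $\rho$, with $|\rho-\rho_k|=O((\log k)/k)$. Taking $k=\lceil\sqrt n\rceil$ gives the theorem with $\varepsilon=\beta/2$. Finally, $N(n)$ is computable by exhaustive search, so the error bound makes $\rho$ computable. ∎

**Proof of Theorem 2.** (1) Every word of $L$ has a run in every optimal approximation, by Lemma 1. Suppose that all such words of length at most $n$ cost at most $g$ bits.

Each string of $g$ bits defines a controller for $\mathcal T$. It tracks a state of the approximation, decodes the next transition from the string and the requested action, and delegates that transition as the exact composition does. These $2^g$ controllers realize all the words in question, so $g\ge b(n)$.

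(2) Extend $\mathcal K$ with states $(\sigma,u)$, where $\sigma$ is a resolver named in Lemma 2 that survives $u$, and $0<|u|<k$. The transitions and their strings are as follows.

- A transition of $\mathcal K$ carries 0 followed by a fixed-width name of its destination.
- If $\sigma$ starts in $p$ and survives $a$, then $p\xrightarrow{a}(\sigma,a)$ carries 1 followed by the name of $\sigma$.
- If $\sigma$ survives $ua$, then $(\sigma,u)$ has a single $a$-transition, carrying the empty string. It leads to $(\sigma,ua)$, or to $\sigma(ua)$ when $|ua|=k$.

This behavior contains $\mathcal K$ and maps homomorphically to $\mathcal K$ by $(\sigma,u)\mapsto\sigma(u)$. It therefore inherits an exact composition and is an optimal approximation.

Let $w\in L$ and $m=\lceil|w|/k\rceil$. As in the proof of (1), the cost of $w$ is at most $MF(m)+O(m\log k)$. By (1), this is at most $b(km)+O(m\log k)$. Choose $k$ so large that the last term is at most $\delta km/2$, and apply Theorem 1. ∎

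### A.5 The Criterion for Rate Zero

Absorption is decided by a finite game. Let actions act componentwise on triples of sets, and consider the strongly connected component of $(R,X,Y)$. A position consists of a triple in this component and a state $q$. The user chooses an action that keeps the triple in the component, and the controller answers with a transition from $q$. The controller loses if it fails to answer or its state lies in the third set of the current triple.

The words the user can play are exactly the prefixes of loops. Moreover, a run that enters the current third set stays in it. Hence $Y$ absorbs $X$ in $R$ if and only if the user wins from $((R,X,Y),q)$ for every $q\in X$.

The game has at most $G=d\,8^d$ positions. If the user wins, she can do so within $G$ moves. If the controller wins, it has a positional strategy. Thus, whenever $Y$ does not absorb $X$ in $R$, a finite-memory resolver $\sigma_{R,X,Y}$ witnesses this.

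**Proof of Theorem 3.** *(1) implies (2).* We show that every critical pair $(R,X)$ has the following property.

> There is a constant $D$ such that, for all $j\ge1$ and every family of at most $2^j$ resolvers from states of $X$, some word $u$ with $|u|\le Dj$ and $R\cdot u\ne\emptyset$ is survived by none of them.

For the initial pair, this gives $N(Dj)>2^j$ and hence $\rho>0$.

We use induction on the length of a path to a pair $(R',\emptyset)$. If $X=\emptyset$, the empty word works. If the path begins with an edge for action $a$, play $a$ and apply the induction hypothesis to the residuals.

Suppose the path begins with an absorption edge to $(R,Y)$. After a loop of $(R,X,Y)$, call a resolver *loose* if it has survived and is outside $Y$. All loose resolvers are in $X$.

Select a state holding the largest number of loose resolvers, and play the user's winning strategy from it. At each move, keep following only those resolvers that give the most frequent answer, counting failure as an answer. Within $G$ moves, a fraction at least $(d+1)^{-G-1}$ of the loose resolvers have failed or entered the third set. Complete the loop with at most $G$ further actions.

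These resolvers are no longer loose, and no resolver becomes loose again. After $O(j)$ such loops, all survivors are in $Y$. The induction hypothesis for $(R,Y)$ now applies to their residuals.

*(2) implies (3).* Take as resolvers all the $\sigma_{R,X,Y}$ and all single transitions. Note that successors of safe pairs are safe. For an integer $K\ge1$, we prove the following by induction on $h$.

> If $(R,X)$ is safe, $w$ has height at most $h$, and $R\cdot w\ne\emptyset$, then there is a safe pair $(R\cdot w,X')$ such that each state of $X'$ is reached from $X$ by a run on $w$ with at most $h|w|/K+(3K)^h$ pieces.

For a letter, take $X'=X\cdot w$. For at most two children, apply the induction hypothesis to each in turn.

Now let the children $w_1,\dots,w_r$ share an idempotent pattern $e$, and put $E=(3K)^{h-1}$. Call a child *short* if its length is at most $KE$. By induction, any other child $w_i$ can be crossed with at most $h|w_i|/K$ pieces. A short child can be crossed with at most $KE$ single transitions. This proves the claim if at most one child is short.

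Otherwise, let $w_i$ and $w_j$ be the first and last short children. Cross the children before $w_i$ by induction, and $w_i$ by single transitions. We reach a safe pair $(R_1,X_1)$. Both of its sets are images under $e$, so they are fixed by $e$.

Let $\mathcal Y$ be the family of sets $Y\subseteq R_1$ that are fixed by $e$ and for which $(R_1,Y)$ is critical. None of them absorbs $X_1$ in $R_1$, because $(R_1,X_1)$ is safe. Put $v=w_{i+1}\cdots w_{j-1}$. For every $Y\in\mathcal Y$, both $v$ and $vw_j$ are loops of $(R_1,X_1,Y)$. Define
$$Y^*=\{\sigma_{R_1,X_1,Y}(v):Y\in\mathcal Y\}\cdot w_j.$$

This subset of $R_1$ is fixed by $e$. If it belonged to $\mathcal Y$, then $\sigma_{R_1,X_1,Y^*}(vw_j)$ would lie in $Y^*$ by the definition of $Y^*$, and outside $Y^*$ by the choice of that resolver. Hence $(R_1,Y^*)$ is safe.

Each state of $Y^*$ is reached using single transitions on $w_i$ and $w_j$ and one piece on all of $v$. That makes at most $2KE+1\le(3K)^h$ pieces. Crossing the children after $w_j$ by induction completes the claim.

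The second set of a safe pair is nonempty. Taking $h=H$ and $K=\lceil|w|^{1/(H+1)}\rceil$ therefore gives (3).

*(3) implies (1).* A run of length at most $n$ with $j$ pieces is specified by $j$ resolver names and $j$ switching times, that is, by $O(j\log n)$ bits. Each specification defines a resolver. Thus $b(n)=O(n^{1-\varepsilon}\log n)$, and $\rho=0$. ∎

### A.6 Complexity

The lower bounds rely on an embedding of automata into composition instances. For an automaton $\mathcal N$ with all states accepting, let $N_{\mathcal N}(n)$ be its number of resolvers as in Lemma 1.

**Lemma 4.** *Let $\mathcal N$ have at most $D\ge1$ successors per state and letter. In time polynomial in $|\mathcal N|$ and $D$, one can build an instance with two deterministic behaviors, one of them with a single state, such that $N((D+1)n)=N_{\mathcal N}(n)$.*

**Proof.** Add actions $z_1,\dots,z_D$. The target repeatedly requests a letter of $\mathcal N$ followed by $z_1\cdots z_D$.

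The first behavior starts in the initial state of $\mathcal N$. On a letter $a$, it moves from $p$ to $(p,a)$, provided $p$ has an $a$-successor. On $z_i$, it moves from $(p,a)$ to the $i$-th such successor, if there is one. The second behavior loops on every $z_i$.

A controller must give each letter of $\mathcal N$ to the first behavior. To serve the next letter, it must also give that behavior exactly one $z_i$, and this chooses a successor before the next letter is seen. So every controller yields a resolver that survives all words whose encodings it realizes. Conversely, every resolver yields a controller that realizes the encodings of its domain. The realizable sequences are exactly the prefixes of encodings of words with a run in $\mathcal N$. ∎

**Proof of Theorem 4.** Solving the at most $8^d$ absorption games and searching the graph of pairs takes time $2^{O(d)}\mathrm{poly}(|A|)$. In general, $\mathcal K$ can be built in doubly exponential time. For deterministic behaviors, all belief sets are singletons. Then $d$ is at most exponential, and it is polynomial for fixed $\ell$. This gives the upper bounds.

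For hardness, consider the following game on complete deterministic automata $\mathcal D_1,\dots,\mathcal D_r$. In each round, player $\forall$ appends a bit $x$, and player $\exists$ appends a letter $y$ from a separate alphabet. Player $\exists$ wins if, after some round, all the automata accept.

Deciding the winner is EXPTIME-hard, by the construction of [12] applied to alternating polynomial-space machines [3]. The bit $x$ selects a universal move, and $y$ lists that move and the next existential move, with their head positions. One automaton per tape cell, and one for the control state and head, check that the listed moves respect the bits and form an accepting computation.

Build $\mathcal N$ as follows, restricting its inputs, by a product, to prefixes of words of the form $\triangleright\,((?\,x\,y)^+\#)^*\triangleleft$.

- On $\triangleright$, it enters the initial state of some $\mathcal D_i$, or a state $g$.
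- Each $\mathcal D_i$ ignores $?$. On $\#$, it restarts if it is accepting, and otherwise enters a sink that allows every letter. It has no $\triangleleft$-transition.
- On $?$, state $g$ guesses the next bit. A correct guess leads back to $g$ when the bit is read, and an incorrect guess leads to a state $g'$.
- State $g$ loops on the letters $y$ and on $\triangleleft$, and has no $\#$-transition. State $g'$ waits for $\#$ and then returns to $g$.

Every well-formed word has a run, obtained by guessing incorrectly.

Suppose $\forall$ wins. Use one resolver for each $\mathcal D_i$, and one that guesses according to $\forall$'s strategy, restarted after each $\#$. The latter can fail only at a $\#$ that ends a play consistent with this strategy. Some $\mathcal D_i$ rejects that play, so its resolver is in the sink. Hence $N_{\mathcal N}(n)\le r+1$.

Suppose $\exists$ wins, necessarily within a bounded number of rounds. Against $2^j$ resolvers, play $\exists$'s strategy, choosing each $x$ as the majority guess among the resolvers that have guessed correctly so far in this play. When all the $\mathcal D_i$ accept, play $\#$. A fixed positive fraction of the guessing resolvers fail, and no resolver reaches the sink.

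After $O(j)$ repetitions, no guessing resolver remains, and $\triangleleft$ eliminates the others. So the rate is positive. Lemma 4 completes the reduction, with idle behaviors added if $\ell>2$. ∎

### A.7 Undecidability

A *random process* over an alphabet $\Sigma$ has finitely many states, an initial state, and a partial transition function $\delta(p,a,i)$ with $i\in\mathbb Z_D$. At each letter, $i$ is drawn uniformly, and the process dies if the transition is undefined. Any rational probabilities can be expressed in this way. Let $P(w)$ be the probability of surviving $w$, and let $\nu(n)=\min_{|w|=n}P(w)$.

**Lemma 5.** *Suppose $P(w)>0$ for all $w$. One can construct an automaton $\mathcal N$ with at most $D$ successors per state and letter such that*
$$1/\nu(n)\le N_{\mathcal N}(2n)\le O(n)/\nu(n).$$

**Proof.** The automaton alternately reads letters $a\in\Sigma$ and $j\in\mathbb Z_D$. Its transitions are $p\xrightarrow{a}(p,a,i)$ for every $i$, and $(p,a,i)\xrightarrow{j}\delta(p,a,i+j)$ where defined. Every alternating word has a run.

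Fix a word attaining $\nu(n)$ and draw the letters $j$ independently and uniformly. Each sum $i+j$ is uniform given the past, so any resolver survives with probability at most $\nu(n)$. This is the lower bound.

Conversely, a resolver whose choices $i$ are drawn independently and uniformly survives each alternating word of length $2n$ with probability at least $\nu(n)$. There are $(|\Sigma|D)^n$ such words. By the union bound, $O(n)/\nu(n)$ independent resolvers cover all of them, and hence their prefixes, with positive probability. ∎

**Proof of Theorem 5.** Given a probabilistic automaton $\mathcal P$ with rational probabilities, it is undecidable whether some word $u$ has acceptance probability $p(u)>1/2$ [15, 9]. Replacing $p$ by $1/4+p/2$, we may assume $p(u)\le3/4$ for all $u$. For each part we construct a random process, and then apply Lemmas 5 and 4.

(1) Add three separators. The letter $\#_1$ ends a *trial*, which is a fresh run of $\mathcal P$ and either accepts or rejects. The letter $\#_2$ ends a *batch* of trials, and $\#_3$ ends a *round* of batches. Unfinished trials and batches are discarded.

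At the start of each round, the process chooses side 1 or side 2 by a fair coin. At the end of a batch, it *retires* for the rest of the round if it is on side 1 and all trials of the batch accepted, or on side 2 and all of them rejected.

At the end of the round, a retired process starts afresh. Otherwise, it enters an immortal sink if it is on side 1, and dies if it is on side 2. Since side 1 never dies, $P(w)>0$ for all $w$.

In a given round, the probabilities of not retiring on the two sides are
$$x_1=\prod_{\text{batches}}\Bigl(1-\prod_{\text{trials }u}p(u)\Bigr),\qquad x_2=\prod_{\text{batches}}\Bigl(1-\prod_{\text{trials }u}(1-p(u))\Bigr).$$

If $p(u)\le1/2$ for all $u$, then $x_1\ge x_2$. In every round, dying is then at most as likely as entering the sink. So $\nu(n)\ge1/2$, and $b(n)=O(\log n)$.

If $p=p(u)>1/2$ for some $u$, consider, for $k\ge1$,
$$w_k=\Bigl(\bigl((u\#_1)^k\#_2\bigr)^{2^k}\#_3\Bigr)^{2^k}.$$
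In each round, $x_1\le\exp(-(2p)^k)$ and $x_2\ge(1-2^{-k})^{2^k}\ge1/4$. To survive, the process must enter the sink in some round or retire in all rounds. Hence
$$P(w_k)\le2^k\exp(-(2p)^k)+(7/8)^{2^k}=\exp\bigl(-\Omega((2p)^k)\bigr).$$
Since $|w_k|=O(5^k)$ and $b$ is monotone, $b(n)\ge n^\beta$ for some $\beta>0$ and all large $n$.

(2) On a letter of $\mathcal P$, the process dies with probability $1/2$ and otherwise performs a step of $\mathcal P$. On a new letter $\#$, it dies if $\mathcal P$ accepts and otherwise restarts. A factor $u\#$ is survived with probability $2^{-|u|}(1-p(u))>0$.

If $p(u)\le1/2$ for all $u$, then $\nu(n)\ge2^{-n}$. Otherwise, the powers of some $u\#$ show that $\liminf_n(-\log\nu(n))/n>1$. One letter of the process corresponds to $2(D+1)$ requests. Hence $\rho\le1/(2D+2)$ if and only if $p(u)\le1/2$ for all $u$. ∎

**Proof of Corollary 1.** Delete the designated sink to obtain an automaton $\mathcal N$. If some word has no run in $\mathcal N$, which is decidable, then $\tau$ is bounded.

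Otherwise, a strategy of the opponent for $m$ agents amounts to $m$ resolvers, since it determines each agent's state from the letters played so far. Games of finite duration are determined, so
$$\tau(m)=\min\{n:N_{\mathcal N}(n)>m\}.$$
Theorem 1, applied to $\mathcal N$, gives the second alternative if $\rho>0$ and the third if $\rho=0$. Theorem 3 distinguishes them.

For undecidability, take the automaton that Lemma 5 yields in the proof of Theorem 5(1). Send letters that violate the alternation to a new, non-designated sink, and all other missing transitions to the designated sink. The bounds of Lemma 5 still apply. If $p(u)\le1/2$ for all $u$, then $N_{\mathcal N}(n)=O(n)$ and $\tau(m)=\Omega(m)$. Otherwise, $\tau(m)=O((\log m)^{1/\beta})$ for some $\beta>0$. ∎
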